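# Tight Client-Drift Rates for FedACG with a Scheduled Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Local training on heterogeneous data makes client models drift apart. FedACG counters this drift with server momentum and a proximal regularizer. We determine how much these two components can achieve on $L$-smooth non-convex losses with bounded gradient dissimilarity. Our matching bounds assume exact gradients, full participation and a fixed number $K$ of local steps. The learning rate $\eta$ and the regularization weight $\beta$ must satisfy $\eta(L+\beta)\le2$.

In this setting, the published bound on the squared gradient norm after $T$ rounds is $O(T^{-2/3})$, or $O(T^{-4/5})$ once the momentum is tuned. For odd $K\ge3$, we show that switching $\beta$ periodically between two values gives $O(T^{-8/9})$. This needs no extra messages, client memory or higher-order smoothness. For every $K\ge3$, we then construct two clients on which no schedule of learning rates, regularization weights and momenta in $[0,1]$ does better, even if it is chosen with full knowledge of the losses. More generally, we find the optimal round complexity, up to factors depending on $K$, of servers that combine aggregated updates linearly under prescribed bounds on the coefficients.

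## 1. Introduction

In federated learning, a server trains a model with the help of clients that keep their data private. The basic algorithm, FedAvg [2], has each client take several gradient steps on its own loss and then averages the results. When the losses differ, the averaged update is a biased estimate of a global gradient step. This bias is known as client drift [3].

Kim, Kim and Han [1] proposed FedACG to reduce drift without control variates. The server broadcasts a model that has already been moved along its momentum, and each client is penalized, with weight $\beta$, for leaving that point. With exact gradients and full participation, their Theorem 1 bounds the smallest squared gradient norm by

$$
O\!\left(\Big(\frac{(1-\lambda)LD_0\sigma_g}{T}\Big)^{2/3}+\frac{B^2LD_0}{(1-\lambda)T}\right).\tag{1}
$$

Here $\lambda$ is the momentum, $D_0$ is the initial suboptimality, and $(\sigma_g,B)$ measures heterogeneity. Taking $1-\lambda\asymp T^{-1/5}$ turns (1) into $O(T^{-4/5})$.

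The weight $\beta$ appears neither in (1) nor in its proof. This leaves open whether the regularizer can improve the rate. It also leaves open whether some tuning of FedACG reaches the $O(1/T)$ rate that SCAFFOLD [3] has in this setting. We show that the regularizer does help if it changes between rounds, and that a polynomial gap to $O(1/T)$ remains.

All our results assume exact local gradients, fixed $K$ and $\eta(L+\beta)\le2$. The rates below are for full participation.

- For odd $K\ge3$, a two-valued periodic schedule for $\beta$ cancels the leading drift term. With constant learning rate and momentum, FedACG then converges at rate $T^{-8/9}$.
- For every $K\ge3$, no schedule with momenta in $[0,1]$ beats $T^{-8/9}$. If $\beta$ is fixed and $\eta\beta\le1$, none beats $T^{-4/5}$.
- The lower bound extends to servers that reuse past aggregated updates with bounded coefficients of either sign. For every $K\ge3$, we give a matching algorithm in this class.

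Section 2 reviews earlier work. Section 3 presents the schedule, Section 4 the lower bounds, and Section 5 the remaining questions. The proofs are in Appendices A and B.

## 2. Related Work

Server momentum appears in blockwise model-update filtering [6], FedAvgM [5] and SlowMo [7], and the proximal term comes from FedProx [4]. For convex problems with identically distributed data, Khaled et al. [8] show that server momentum acts as a multiplier on the server learning rate. Our lower bound measures the limits of that effect under heterogeneity.

The closest lower bounds concern convex losses and servers without momentum. The $T^{-2/3}$ drift term of FedAvg with a constant learning rate is studied in [9, 10, 11]. Karimireddy et al. [3] allow varying learning rates on strongly convex losses with a unit server step. They also observe that an unbounded server step turns FedAvg into minibatch SGD, so a drift lower bound must restrict the server. We treat non-convex losses and let the momentum, learning rate and regularizer all vary. Our construction starts from a variant of the zero-chain of Carmon et al. [15] and uses the method of characteristics for the eikonal equation [16].

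Another line of work studies the bias of local training directly. Charles and Konečný [12] and Wang [13] relate bias to conditioning for a fixed local solver. The lower bound of [13] excludes solvers that change between rounds. Mangold et al. [14] cancel first-order bias by Richardson–Romberg extrapolation, which uses higher-order smoothness and a signed combination of runs. Our schedule is in the same spirit, but it needs only Lipschitz gradients and leaves the server rule unchanged.

## 3. Proposed Approach

### 3.1. Preliminaries

**Problem setup.** The goal is to find $x$ with $\|\nabla F(x)\|\le\varepsilon$, where $F=\frac1N\sum_{i=1}^NF_i$. As in [1], each $\nabla F_i$ is $L$-Lipschitz, $F(0)-\inf F\le D_0$, and for some $B\ge1$,

$$
\frac1N\sum_i\|\nabla F_i(x)\|^2\le\sigma_g^2+B^2\|\nabla F(x)\|^2\qquad\text{for all }x.\tag{2}
$$

We put $\rho=B+\sigma_g/\varepsilon$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. In the proofs, the same holds for the constants in $O(\cdot)$.

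**FedACG algorithm.** A client that receives $x$ takes $K$ gradient steps on $F_i+\frac\beta2\|\cdot-x\|^2$. With $q=1-\eta\beta$, its displacement from $x$ obeys

$$
d_0=0,\qquad d_{k+1}=q\,d_k-\eta\nabla F_i(x+d_k),\tag{3}
$$

and it returns $\Delta_i=d_K$. We call $(\eta,\beta)$ *admissible* if $\eta>0$, $\beta\ge0$ and $\eta(L+\beta)\le2$. This is the usual range in which a gradient step cannot increase the regularized loss. It implies $|q|\le1$.

The server starts from $\theta^0=m^0=0$. In round $t$ it broadcasts $x^t$, receives the average $\Delta^t$ of the participating clients' updates, and follows the rule

$$
x^t=\theta^{t-1}+\lambda m^{t-1},\qquad m^t=\lambda m^{t-1}+\Delta^t,\qquad\theta^t=\theta^{t-1}+m^t.
$$

### 3.2. FedACG with a scheduled regularizer

For odd $K\ge3$, we keep $\eta\le1/L$ and $\lambda$ constant and use

$$
\beta_t=\begin{cases}2/\eta-L&\text{if }t\equiv0\text{ or }1\pmod{K+1}\quad(\text{a high round}),\\[2pt]1/\eta-L&\text{otherwise}\quad(\text{a low round}).\end{cases}\tag{4}
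$$

Both values are admissible. For $K=3$ the repeating pattern is high, low, low, high.

### 3.3. Discussion

Let $g=\nabla F_i(x)$. In a low round, the local iterates move to $x-\eta g$ and stay near it. In a high round, they bounce between $x$ and $x-\eta g$. For odd $K$, the gradients taken near $x-\eta g$ then enter the update with a *negative* weight, and (4) balances the two signs.

The gradients that cancel are evaluated at nearly the same point, so no Taylor expansion of the gradient is needed. Each period is a palindrome, which prevents the momentum from accumulating the remaining oscillation.

### 3.4. Convergence analysis

The upper bound also allows client sampling. Suppose that each round uses a fresh uniformly random set of $S$ clients, and let $\vartheta=1/S-1/N$.

**Theorem 1 (Convergence for non-convex functions).** *Assume the setup of Section 3.1 with exact local gradients, and let $\lambda\in[0,1)$. Consider either of two cases:*

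- *$K\ge3$ is odd, $\beta_t$ follows (4), and $p=2$;*
- *$\beta\in[0,L]$ is constant, and $p=1$.*

*There is an admissible constant learning rate for which FedACG satisfies $\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x^t)\|^2\le\varepsilon^2$ whenever*

$$
T\ge C\,\frac{LD_0}{\varepsilon^2}\left(\frac1{1-\lambda}+(1-\lambda)\rho^{1/p}+\vartheta\rho^2\right).
$$

With schedule (4), full participation and $1-\lambda=\rho^{-1/4}$, the bound is $O(LD_0\rho^{1/4}/\varepsilon^2)$ rounds. Equivalently, the average squared gradient norm is

$$
O\!\left(\sigma_g^{2/9}\Big(\frac{LD_0}T\Big)^{8/9}+\frac{B^{1/4}LD_0}T\right).
$$

## 4. Lower Bounds

### 4.1. Setup

Let $w:\{1,2,\dots\}\to(0,\infty)$ be nondecreasing. A run has *gain $w$* if every broadcast point $x^t$ lies in

$$
\mathcal X_t=\Big\{\sum_{s<t}c_s\Delta^s:\ |c_s|\le w(t-s)\Big\}.
$$

The coefficients may be chosen afresh in every round. Each round uses one admissible pair $(\eta_t,\beta_t)$, common to all clients. All of these choices may depend on the losses in any way. Define

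$$
W_w(r)=\min\Big\{m\ge1:\ \sum_{\tau=1}^mw(\tau)\ge r\Big\}.
$$

This is the number of rounds that the server needs to amplify a repeated update by a factor $r$. Since $w$ is nondecreasing, $W_w(kr)\le kW_w(r)$ for every positive integer $k$.

Consider FedACG with any momenta $\lambda_t\in[0,\lambda]$, where $\lambda\le1$. Unrolling the recursion shows that it has gain $w(\tau)=\sum_{j=0}^\tau\lambda^j$, and that $\theta^{t-1}$ also lies in $\mathcal X_t$. FedAvg, FedProx and FedAvgM have the same gain. Since $w(\tau)\le\min\{2\tau,1/(1-\lambda)\}$,

$$
W_w(r)\ge\max\big\{\sqrt{r/2},\ (1-\lambda)r\big\}.\tag{5}
$$

### 4.2. Main results

**Theorem 2 (Lower bound for all schedules).** *Let $0<\varepsilon\le c\min\{\sigma_g,\sqrt{LD_0}\}$. In each case below, there are two $L$-smooth losses on a space of dimension $O(LD_0/\varepsilon^2)$, with $F(0)-\inf F\le D_0$ and $\|\nabla F_i-\nabla F\|\le\sigma_g$ everywhere, that have the following property. For every $w$ and every run of gain $w$ with exact gradients and full participation,*

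$$
\|\nabla F(x)\|>\varepsilon\qquad\text{for all }x\in\mathcal X_t\text{ and all }t\le c\,\frac{LD_0}{\varepsilon^2}\,W_w(r).
$$

*(a) $K\ge3$, the admissible pairs $(\eta_t,\beta_t)$ are arbitrary, and $r=\sqrt{\sigma_g/\varepsilon}$.*

*(b) $K\ge2$, the weight $\beta_t=\beta$ is fixed in advance, the admissible learning rates satisfy $\eta_t\beta\le1$, and $r=\sigma_g/\varepsilon$.*

These losses satisfy (2) with $B=1$, and hence with every $B\ge1$. When $\varepsilon\le\sigma_g/B$, the next result matches part (a) for every gain.

**Theorem 3 (Matching server).** *Assume the setup of Section 3.1 with exact gradients, full participation and $K\ge3$. For every $w$, there is an algorithm of gain $w$ that broadcasts a point with $\|\nabla F\|\le\varepsilon$ within $C(1+LD_0/\varepsilon^2)\,W_w(\sqrt\rho)$ rounds.*

### 4.3. Analysis

**Contribution of each component.** Theorems 1 and 2, together with (5), give a worst-case counterpart of the ablation study in [1]. Assume exact gradients, full participation, odd $K\ge3$ and $\varepsilon\le c\min\{\sigma_g/B,\sqrt{LD_0}\}$. Up to constants depending on $K$, the optimal number of rounds is $LD_0/\varepsilon^2$ times the entry below. The rate in $T$ is in parentheses.

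| Regularizer | No momentum | Best momenta in $[0,1]$ |
|---|---|---|
| Fixed $\beta\in[0,L]$, with $\eta_t\beta\le1$ | $\sigma_g/\varepsilon\quad(T^{-2/3})$ | $(\sigma_g/\varepsilon)^{1/2}\quad(T^{-4/5})$ |
| Any admissible schedule | $(\sigma_g/\varepsilon)^{1/2}\quad(T^{-4/5})$ | $(\sigma_g/\varepsilon)^{1/4}\quad(T^{-8/9})$ |

Each component takes a square root of the cost of drift, and the two effects compose. For $\beta=0$, the upper bounds on the rates in the first row are already implicit in (1).

**Server learning rate.** Allowing a server learning rate up to $\Gamma$ in addition to momentum gives $w(\tau)=\Gamma(\tau+1)$, so $W_w(r)\asymp1+\sqrt{r/\Gamma}$. Under the assumptions of Theorem 2(a), reaching $O(LD_0/\varepsilon^2)$ rounds therefore requires $\Gamma\gtrsim\sqrt{\sigma_g/\varepsilon}$.

**Role of the assumptions.** Part (a) needs $K\ge3$. For $K=1$ there is no drift, and for $K=2$ the low update minus the high update is exactly $-\eta\nabla F(x)$. Some bound on $\eta\beta$ is also needed. With $K=3$, $q=-Q$ and $\eta=1/(LQ^2)$, recursion (3) gives $d_3\to-\nabla F_i(x)/L$ as $Q\to\infty$.

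**Idea of the construction.** The server must discover about $LD_0/\varepsilon^2$ coordinates in order. We add one dimension in which the gradient lines that carry the newest coordinate become straight. Progress in that coordinate then reduces to one scalar sum over the local steps. Further coordinates record $\eta$ and $\beta$ during the first two steps, and the third gradient uses this record to undo the first. The record is readable once $(\eta L)^2\sigma_g\gtrsim\varepsilon$. Large learning rates are thus cancelled, while small ones must be amplified by the server.

## 5. Conclusion

With exact gradients, full participation, admissible local steps and a fixed odd $K\ge3$, the best worst-case rate of FedACG over all schedules is $T^{-8/9}$. A two-valued regularizer attains it. These results measure the cost of taking local steps, and do not claim that local steps beat gradient descent.

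Several questions remain. For even $K\ge4$, the algorithm of Theorem 3 uses negative coefficients, and we only place the exponent of FedACG itself between $4/5$ and $8/9$. We have not tracked the dependence on $K$, treated noisy local gradients, or proved a lower bound for the sampling term $\vartheta\rho^2$. Control variates and coordinatewise adaptive servers are outside our model.

## A. Convergence with a Scheduled Regularizer

### A.1. Preliminary Lemma

**Lemma 1 (low and high updates).** *Let $K\ge2$, $\eta L\le1$, $K'=\lfloor K/2\rfloor$ and $g=\nabla F_i(x)$. The map*

$$
J_i(x)=\nabla F_i(x-\eta g)-(1-\eta L)g
$$

*is $2L$-Lipschitz in $x$, and $\|J_i(x)\|\le2\eta L\|g\|$. Up to errors of norm at most $C\eta(\eta L)^2\|g\|$, the updates for the two weights in (4) are*

$$
\Delta_i^{\rm low}=-\eta(g+J_i),\qquad
\Delta_i^{\rm high}=\begin{cases}-\eta(g-K'J_i)&K\text{ odd},\\-\eta K'J_i&K\text{ even}.\end{cases}
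$$

*Proof.* The Lipschitz constant is at most $L(1+\eta L)+L(1-\eta L)=2L$. Put $G(d)=\nabla F_i(x+d)-Ld$. This map is $2L$-Lipschitz, with $G(0)=g$ and $G(-\eta g)=g+J_i$, which gives the norm bound.

For $\beta=j/\eta-L$ with $j\in\{1,2\}$, recursion (3) becomes $d_{k+1}=(1-j)d_k-\eta G(d_k)$. Hence $\|d_k\|\le C\eta\|g\|$ and $G(d_k)=g+O(\eta L\|g\|)$ for $k\le K$.

For $j=1$, it follows that $d_{K-1}=-\eta g+O(\eta^2L\|g\|)$. Substituting this into $d_K=-\eta G(d_{K-1})$ gives the low update.

For $j=2$, we have $d_k=-\eta\sum_{l<k}(-1)^{k-1-l}G(d_l)$. Up to $O(\eta^2L\|g\|)$, this equals $-\eta g$ for odd $k$ and $0$ for even $k$. Substituting these values back into the sum gives

$$
d_K=(-1)^K\eta\big(\lceil K/2\rceil g-K'(g+J_i)\big)+O(\eta^3L^2\|g\|).\qquad\square
$$

### A.2. Proof of Theorem 1

We use the virtual sequence of [1], after removing the periodic oscillation from the updates.

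**Form of the updates.** For $p=2$, let $h=\eta$ and $J_t=\frac1N\sum_iJ_i(x^t)$. Let $b_t=-K'$ in high rounds and $b_t=1$ in low rounds.

For $p=1$, take $\eta\le1/L$, let $h=\eta\sum_{k<K}q^k\in[\eta,K\eta]$, and set $J_t=0$ and $b_t=0$. Unrolling (3) gives $\Delta_i=-h\big(g+O(hL\|g\|)\big)$. By continuity, every $h\in(0,1/L]$ is obtained from some such $\eta$.

Let $R_t^2=\sigma_g^2+B^2\|\nabla F(x^t)\|^2$. By Lemma 1 and (2), both cases have the form

$$
\Delta^t=-h\big(\nabla F(x^t)+b_tJ_t+e_t+\xi_t\big),
$$

where $e_t$ is determined by $t$ and $x^t$, and

$$
\|e_t\|\le C(hL)^pR_t,\qquad\|J_t\|\le2hLR_t.
$$

The sampling error $\xi_t$ is a martingale difference. Since $\|\Delta_i\|\le Ch\|\nabla F_i(x^t)\|$, its conditional variance is at most $C\vartheta R_t^2$.

For a sequence $X$, write $|X|^2=\frac1T\sum_{t=1}^T\mathbb E\|X_t\|^2$. All sequences vanish at indices $t\le0$. Let $Q$ be the delay operator, $(QX)_t=X_{t-1}$, and set

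$$
\partial=I-Q,\qquad M=(I-\lambda Q)^{-1},\qquad\alpha=1-\lambda,\qquad\gamma=h/\alpha.
$$

The operator $M$ has norm at most $1/\alpha$, so $\partial M=I-\alpha QM$ has norm at most $2$. Orthogonality of martingale differences gives $|M\xi|\le|\xi|/\sqrt\alpha$.

**Removing the oscillation.** Over each period, $\sum b_t=0$. Since the period is a palindrome, also $\sum tb_t=0$. Complete periods therefore contribute nothing to $E_t=\sum_{s=1}^t(t-s+1)b_s$. It follows that $|E_t|\le C$, and by construction $\partial^2E=b$. With $o_t=E_tJ_t$,

$$
b_tJ_t-(\partial^2o)_t=-2E_{t-1}(J_t-J_{t-1})+E_{t-2}(J_t-J_{t-2}).
$$

We may thus write $\Delta=-h(u+\xi+\partial^2o)$, where $u_t$ is determined before the sampling in round $t$. The Lipschitz bound on $J_i$ gives

$$
|u-\nabla F(x)|\le C(hL)^p|R|+CL|\partial x|.\tag{6}
$$

**Virtual sequence.** The server rule can be written as

$$
x=Q(\partial^{-1}+\lambda I)M\Delta=\alpha^{-1}Q(\partial^{-1}-\lambda^2M)\Delta.
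$$

Define $z_t=-\gamma\sum_{s<t}(u_s+\xi_s)$. Applying the second expression to $u+\xi$ and the first to $\partial^2o$ gives

$$
x-z=\gamma\lambda^2QM(u+\xi)-hQ(I+\lambda\partial)\partial M\,o.
$$

Suppose that $\kappa:=L\gamma/\alpha\le1$. Since $|o|\le ChL|R|$,

$$
L|x-z|\le\kappa|u|+\sqrt{L\gamma}\,|\xi|+C(hL)^2|R|.
$$

Also $|\partial x|\le\gamma(|u|+|\xi|)+2|x-z|$. Combining these bounds with (6) yields

$$
|u-\nabla F(x)|+|u-\nabla F(z)|\le C\big(\kappa|u|+\sqrt{L\gamma}\,|\xi|+(hL)^p|R|\big).\tag{7}
$$

**Descent.** Apply smoothness to $z_{t+1}=z_t-\gamma(u_t+\xi_t)$, and use $-2\langle a,u\rangle\le\|u-a\|^2-\|u\|^2$. Taking expectations and summing over $t$ gives

$$
(1-L\gamma)|u|^2\le\frac{2D_0}{\gamma T}+|u-\nabla F(z)|^2+L\gamma|\xi|^2.
$$

When $\kappa$ is below a small constant, we can substitute (7) and absorb the $|u|^2$ terms on the left. A second use of (7) then bounds $\mathcal G=|\nabla F(x)|^2$ by

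$$
\mathcal G\le\frac{CD_0}{\gamma T}+C\big((hL)^{2p}+L\gamma\vartheta\big)|R|^2.\tag{8}
$$

Here $|R|^2=\sigma_g^2+B^2\mathcal G\le\rho^2\max\{\varepsilon^2,\mathcal G\}$. For a large constant $C'$, choose

$$
\frac1{L\gamma}=C'\Big(\frac1\alpha+\alpha\rho^{1/p}+\vartheta\rho^2\Big).
$$

Then $\kappa\le1/C'$ and $hL\le\rho^{-1/p}/C'$, and the last term of (8) is at most $\frac12\max\{\varepsilon^2,\mathcal G\}$. For the stated $T$, the first term is at most $\varepsilon^2/2$. Hence $\mathcal G\le\varepsilon^2$. $\square$

### A.3. Proof of Theorem 3

Let $\eta=c_0/(L\sqrt\rho)$ for a small constant $c_0$, and let $W=W_w(\sqrt\rho)$. In each epoch, the server broadcasts the same point $x$ for $W$ low rounds and $W$ high rounds.

The $W$ updates of each type have distinct ages, so the server may give each type a total coefficient of magnitude up to $\sqrt\rho$. These coefficients remain allowed in later rounds because $w$ is nondecreasing. By Lemma 1 and (2), the server can therefore move to

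$$
x+\sqrt\rho\,\Big(\Delta^{\rm low}+\frac{(-1)^{K-1}}{K'}\Delta^{\rm high}\Big)=x-\gamma\big(\nabla F(x)+e\big),
$$

where $\gamma=c_0\lceil K/2\rceil/(K'L)$ and $\|e\|\le Cc_0^2\max\{\varepsilon,\|\nabla F(x)\|\}$.

If $\|\nabla F(x)\|>\varepsilon$ and $c_0$ is small, then $\|e\|\le\frac12\|\nabla F(x)\|$. Smoothness then shows that $F$ decreases by at least $\gamma\varepsilon^2/4$. This can happen in at most $CLD_0/\varepsilon^2$ epochs. $\square$

## B. Proof of the Lower Bound

### B.1. Preliminary Lemmas

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$
\phi(s)=-\int_0^s\chi(|t|-1)\,\chi(11-t)\,dt,\qquad\kappa(s)=-\int_{-\infty}^s\chi(3-|t|)\,dt,
$$

$$
\Psi(s)=\chi(s-9),\qquad\omega(s)=(|s|-1)_+^3.
$$

For $y\in\mathbb R^n$, with the convention $y_0=11$, let

$$
f(y)=\sum_{j=1}^n\big[\phi(y_j)+\Psi(y_{j-1})\kappa(y_j)\big],
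$$

$$
g(y)=\sum_{j=1}^n\chi(y_{j-1}-4)\,\big[\phi(y_{j-1})+\Psi(y_{j-1})\kappa(y_j)\big]\,\chi\Big(1-\sum_{i\ge j}\omega(y_i)\Big).
$$

The function $f$ is the chain, and $g$ isolates its last active link.

**Lemma 2 (chain).** *The partial derivatives of $f$ and the quantities $\|\nabla^2f\|$, $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|$ are bounded independently of $n$. Also $f(0)-\inf f\le16n$, and $\|\nabla f(y)\|\ge1$ whenever $y_n<10$. On the set where $|y_i|<1$ for all $i\ge j$, the following hold.*

*(i) Where $y_{j-1}>5$, the function $g$ depends only on $(y_{j-1},y_j)$, and $f-g$ depends only on $y_1,\dots,y_{j-2}$.*

*(ii) Where $y_{j-1}<9$, we have $\partial_if=\partial_ig=0$ for all $i\ge j$.*

*Proof.* We have

$$
\partial_jf=\phi'(y_j)+\Psi(y_{j-1})\kappa'(y_j)+\Psi'(y_j)\kappa(y_{j+1}),
$$

with the last term absent for $j=n$. All three terms are bounded and nonpositive, and the Hessian is tridiagonal with bounded entries. If $j$ is the first index with $y_j<10$, then $\Psi(y_{j-1})=1$ and $\phi'(y_j)+\kappa'(y_j)\le-1$. This gives the gradient lower bound. The gap bound follows from $f(0)\le0$, $\phi\ge-10$ and $-6\le\kappa\le0$.

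The $j$-th term of $g$ is $C^2$ and is supported in $\{y_{j-1}\ge4,\ |y_i|\le2\text{ for }i\ge j\}$. These closed sets are disjoint, so it suffices to bound one term. On its support, $\sum_{i\ge j}\omega(y_i)\le1$, so this sum has gradient norm at most $3$ and Hessian norm at most $6$. The other factors and their first two derivatives are bounded there.

In region (i), only the $j$-th term of $g$ survives, and it equals $\phi(y_{j-1})+\Psi(y_{j-1})\kappa(y_j)$. The claim follows because $\kappa$ is constant on $[3,\infty)$ and $\phi=\Psi=0$ on $[-1,1]$. In region (ii), we have $\Psi(y_{j-1})=0$, and $\phi$, $\Psi$, $\omega$ and $\chi(\cdot-4)$ vanish near $y_i$ for all $i\ge j$. This removes all dependence on those coordinates. $\square$

**Lemma 3 (straight gradient lines).** *Let $A=1+2\sup\|\nabla g\|$, $\nu_0=(A^2-\|\nabla g\|^2)^{1/2}$ and $\nu=(\nabla g,\nu_0)$. There are an absolute constant $\delta\in(0,1/8]$ and a $C^2$ function $H(y,v)$ on $\mathbb R^n\times\mathbb R$ with the following properties.*

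*(i) $H(y,0)=g(y)$, and $|H|$, $\|\nabla H\|$ and $\|\nabla^2H\|$ are bounded independently of $n$.*

*(ii) $\nabla H\big((p,0)+t\nu(p)\big)=\nu(p)$ for all $p$ and all $|t|\le\delta/A$.*

*(iii) If $|v|\le\delta$, then $\nabla_yH(y,v)=\nabla g(p)$ for some $p$ with $\|p-y\|\le\delta$.*

*Proof.* The map $b=\nabla g/\nu_0$ is $C^1$, satisfies $\|b\|\le1$, and is $\Lambda$-Lipschitz for an absolute constant $\Lambda$. Put $\delta=1/(8+4\Lambda)$. For $|v|<2\delta$, the contraction principle gives a unique solution $p=p(y,v)$ of $p+v\,b(p)=y$, and $\|p-y\|\le|v|$. By the implicit function theorem, $p$ is $C^1$ with bounded derivative.

Set $t=v/\nu_0(p)$, so that $(y,v)=(p,0)+t\nu(p)$, and define $H=g(p)+A^2t$. Since $\|\nu\|=A$ is constant, $\langle\nu,d\nu\rangle=0$. Therefore

$$
\langle\nu,d(y,v)\rangle=\langle\nabla g(p),dp\rangle+A^2\,dt=dH,
$$

which means that $\nabla H=\nu(p(y,v))$. This proves all the claims on the slab $|v|<2\delta$. To finish, multiply $H$ by $\chi(3-2|v|/\delta)$ and extend it by zero. $\square$

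**Controllers.** Given $\zeta\ge1$, a *controller* is a pair of functions $(Z,a)$ on a Euclidean space of dimension at most $K+3$ such that:

- $a(0)=1$, both $|a|$ and $\|\nabla a\|$ are at most $C$, and $\nabla a$ and $\nabla Z$ are $C$-Lipschitz;
- $Z(0)=0$, the even part of $Z$ is nonnegative, and the odd part of $Z$ has gradient norm at most $C\zeta$.

For numbers $H_k$ with $|H_k|\le\sup|H|$, consider

$$
z_0=0,\qquad z_{k+1}=qz_k-\eta\big(\nabla Z(z_k)+H_k\nabla a(z_k)\big),\qquad h_k=\eta\sum_{l<k}q^{k-1-l}a(z_l).\tag{9}
$$

The controller has *leak $\mu$* on a set of pairs $(\eta,q)$ if $|h_K|\le\mu$ for every pair in the set and every such sequence $(H_k)$.

### B.2. Proof of Theorem 2

We first work in normalized units, with $\eta\le\eta_0$ for a small constant $\eta_0$. Lemmas 4 and 5 below supply a controller with leak $\mu=C/\sqrt\zeta$ in case (a) and $\mu=C/\zeta$ in case (b). Define

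$$
F_+(y,v,z)=f(y)-g(y)+a(z)H(y,v)+Z(z),\qquad F_-(y,v,z)=F_+(y,-v,-z).
$$

Both losses are $C$-smooth. Their mean $F$ is the even part of $F_+$ in $(v,z)$, so

$$
F(y,0,0)=f(y),\qquad F(0)-\inf F\le Cn,\qquad\|\nabla F_\pm-\nabla F\|\le C\zeta.
$$

**One round.** Let $\mathcal A_j=\{(y,0,0):|y_j|\le\frac12,\ y_i=0\text{ for }i>j\}$. We claim that if the broadcast point lies in $\mathcal A_j$, then the averaged update vanishes in $v$, in $z$ and in every $y_i$ with $i>j$. We also claim that its $y_j$-component has magnitude at most $A\mu$.

The two local trajectories are mirror images. Their $(v,z)$-components cancel and their $y$-components agree, so it suffices to follow client $+$. Its $z$-component obeys (9). The partial derivatives of $F_+$ in $y$ and $v$ are bounded, and $|q|\le1$. For small $\eta_0$, each of these coordinates therefore stays within $\delta$ of its starting value, and $|h_k|\le\delta/A$.

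If $y_{j-1}<7$, then the local iterates, and the points $p$ given by Lemma 3(iii), stay in region (ii) of Lemma 2. The coordinates $y_i$ with $i\ge j$ do not move at all.

If $y_{j-1}\ge7$, the iterates stay in region (i). We show by induction that the $(y,v)$-component of the $k$-th iterate is

$$
(p^k,0)-h_k\nu(y),\qquad\text{where }p^k_i=y_i\text{ for all }i\ge j-1.
$$

This holds for $k=0$. If it holds for $k$, then $\nu(p^k)=\nu(y)$ by Lemma 2(i), so Lemma 3(ii) gives $\nabla H=\nu(y)$ at that iterate. The gradient of $f-g$ affects only the first $j-2$ coordinates. Since $h_{k+1}=qh_k+\eta a(z_k)$, the statement holds for $k+1$.

Consequently, the update in each coordinate $i\ge j$ is $-h_K\,\partial_ig(y)$. It is zero for $i>j$ and has magnitude at most $A\mu$ for $i=j$. This proves both claims.

**All rounds.** Let $W=W_w\big(1/(2A\mu)\big)$, and call the rounds $(j-1)W<t\le jW$ block $j$. We show by induction on $t$ that $\mathcal X_t\subseteq\mathcal A_j$ whenever $t$ lies in a block $j\le n$.

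By the one-round claims, all earlier updates vanish in $v$, in $z$ and in $y_i$ for $i>j$. Only those from block $j$ have a $y_j$-component, and their ages are distinct and less than $W$. Every point of $\mathcal X_t$ therefore satisfies

$$
|y_j|\le A\mu\sum_{\tau<W}w(\tau)<\tfrac12.
$$

This completes the induction. By Lemma 2, $\|\nabla F\|\ge1$ on $\mathcal X_t$ for all $t\le nW$.

**Scaling.** Choose a constant $\ell\ge2/\eta_0$ that bounds the smoothness of $F_\pm$. Give the two clients the losses

$$
x\mapsto\frac{4\varepsilon^2\ell}{L}\,F_\pm\Big(\frac{Lx}{2\varepsilon\ell}\Big).
$$

They are $L$-smooth, and all gradient norms are multiplied by $2\varepsilon$. An admissible pair $(\eta,\beta)$ corresponds to the normalized pair $(\eta L/\ell,\ \beta\ell/L)$, which has the same $q$ and a learning rate at most $\eta_0$.

Take $n=\lfloor cLD_0/\varepsilon^2\rfloor$ and $\zeta=c\sigma_g/\varepsilon$, with $c$ small enough to meet the gap and heterogeneity bounds. The hypothesis on $\varepsilon$ ensures that $n\ge1$ and that $\zeta$ is large enough for Lemmas 4 and 5. Finally, $1/(2A\mu)\ge cr$, so $W\ge cW_w(r)$. $\square$

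**Lemma 4 (controller for all schedules).** *Let $K\ge3$. There is $\eta_0>0$, depending only on $K$, such that for every $\zeta\ge1$ some controller has leak $C/\sqrt\zeta$ on $(0,\eta_0]\times[-1,1]$.*

*Proof.* Put $r=\sqrt\zeta$ and $\psi(s)=\chi(|s|-1)$. Let $\tau$ be a smooth, odd, compactly supported function with $\tau(s)=s$ on $[-1,1]$. For $z=(\xi,s,u,u')\in\mathbb R^K\times\mathbb R^3$, define

$$
Z(z)=\sum_{i=1}^K\Big(\frac i2\xi_i^2-\zeta\xi_i\Big)-\zeta s-\zeta\,\tau\Big(\frac ur\Big)\psi\Big(\frac sr\Big)-\zeta\,\tau\Big(\frac{u'}r\Big)\psi\Big(\frac s{2Kr}\Big).
$$

Its even part is $\sum_ii\xi_i^2/2$. Since $\zeta=r^2$, it has all the required properties.

**The free trajectory.** Let $\hat z_k=(\xi_k,s_k,u_k,u'_k)$ solve (9) with all $H_k=0$. Write $R=\eta r$ and $P_k(q)=1+q+\dots+q^{k-1}$. These polynomials are nonnegative on $[-1,1]$, and we omit their argument when it is $q$.

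The $i$-th entry of $\xi_k$ is $\zeta\eta P_k(q-\eta i)$, a polynomial in $i$ of degree less than $K$. Lagrange interpolation recovers its constant and linear coefficients from its $K$ values. There are thus linear functionals $X$ and $Y$ of norm at most $C$, independent of $\eta$, $q$ and $k$, such that

$$
X(\hat z_k)=RP_k,\qquad Y(\hat z_k)=R^2P_k'.\tag{10}
$$

Next, $-\partial_sZ=r^2+O(r)$. For small $\eta_0$ this gives

$$
|s_k/r-RP_k|\le1.\tag{11}
$$

By induction, $|u_k|,|u'_k|\le k\eta r\le r$. These coordinates stay in the linear range of $\tau$, so

$$
u_k=R\sum_{l=1}^{k-1}q^{k-1-l}\psi\Big(\frac{s_l}r\Big),\qquad u'_k=R\sum_{l=1}^{k-1}q^{k-1-l}\psi\Big(\frac{s_l}{2Kr}\Big).\tag{12}
$$

**The function $a$.** Define

$$
\Omega(e_1,e_2,e_3)=e_1^2\,\chi\Big(1-\frac{49e_2^2}{e_1^2}\Big)\,\chi(2-|e_1|)\,\chi(1-16e_2^2)\,\chi(1-16e_3^2),
$$

with value $0$ when $e_1=0$. The product of the first two factors is homogeneous of degree two in $(e_1,e_2)$ and is smooth away from the origin of that plane. Hence $\Omega$ is nonnegative and compactly supported, and it has a Lipschitz gradient. Moreover, $\Omega(q,0,0)=q^2$ for $|q|\le1$, and

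$$
\Omega\ne0\quad\Longrightarrow\quad|e_1|>7|e_2|\ \text{ and }\ |e_2|,|e_3|<\tfrac14.\tag{13}
$$

Set

$$
a(z)=\chi(1-\|z\|^2)-\chi(Y-1)\,\Omega\Big(\frac X{\sqrt Y}-1,\ \frac u{\sqrt Y}-1,\ \frac{u'}{\sqrt Y}-1\Big),
$$

where the second term is zero for $Y\le1$. On the support of that term, $Y\ge1$ and the three ratios are bounded. Their first derivatives are then $O(Y^{-1/2})$ and their second derivatives are bounded. Thus $(Z,a)$ is a controller, and the second term has gradient norm $O(Y^{-1/2})$.

Let $R_0$ be a large constant depending on $K$. If $R\le R_0$, then $|h_K|\le C\eta\le C/r$, as required. From now on, assume that $R>R_0$.

**Values of $a$ on the free trajectory.** We claim that

$$
a(\hat z_0)=1,\qquad a(\hat z_2)=-q^2,\qquad a(\hat z_k)=0\ \text{ for all other }k<K.\tag{14}
$$

For $k\ge1$, the polynomial $P_k$ has no multiple root, so $|P_k|+|P'_k|\ge c$ on $[-1,1]$. By (10), $\|\hat z_k\|>1$, so the first term of $a$ vanishes near $\hat z_k$. The second term vanishes near $\hat z_0$ and $\hat z_1$, where $Y=0$. For $k=2$, equations (10)–(12) give $X=R(1+q)$, $Y=R^2$ and $u_2=u'_2=R$, so $a(\hat z_2)=-q^2$. For $k\ge3$ we distinguish two cases.

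*Case 1: $R(1+q)\ge3$.* For $l\ge1$ we have $P_l\ge\min\{1,1+q\}$, so (11) and (12) give $u_k=RP_{k-1}$. Comparing coefficients shows that

$$
P_{k-1}^2-P_k'=q^{k-1}\sum_{l=1}^{k-2}P_l,\qquad P_k-P_{k-1}=q^{k-1}.
$$

Also $P_{k-1}=1+qP_{k-2}\le2\sum_{l=1}^{k-2}P_l$. Therefore, at $\hat z_k$,

$$
|u^2-Y|\ge\tfrac12\,u\,|X-u|.
$$

Suppose that $a(\hat z_k)\ne0$, and let $e_1,e_2,e_3$ be the arguments of $\Omega$. Dividing the last inequality by $Y$ gives

$$
|e_2|(2+e_2)\ge\tfrac12(1+e_2)\,|e_1-e_2|.
$$

Since $|e_2|<1/4$, this implies $|e_1-e_2|\le6|e_2|$, which contradicts (13).

*Case 2: $R(1+q)<3$.* Here $q=-1+O(1/R)$. For even $l\le K$ we have $P_l\le K(1+q)/2$, and for odd $l$ we have $P_l\ge1/2$. By (11), $\psi(s_l/(2Kr))$ equals $0$ for even $l$ and $1$ for odd $l$. Since $P'_k(-1)=(-1)^k\lfloor k/2\rfloor$, both $u'_k/R$ and $Y(\hat z_k)/R^2$ equal $(-1)^k\lfloor k/2\rfloor+O(1/R)$.

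For odd $k$, this gives $Y<0$. For even $k\ge4$, it gives $u'_k/\sqrt Y=\sqrt{k/2}+O(1/R)>5/4$. In both situations $a(\hat z_k)=0$, which proves (14).

**The actual trajectory.** For $k\ne2$, the point $\hat z_k$ is a local maximum of $a$, so $\nabla a(\hat z_k)=0$. Also $\|\nabla a(\hat z_2)\|\le C/R$. It follows from (9) that $z_k=\hat z_k$ for $k\le2$, and that

$$
\|z_3-\hat z_3\|\le C\eta/R=C/r.
$$

Because $\nabla Z$ and $\nabla a$ are Lipschitz, each later step multiplies this distance by at most $C$. Hence $|a(z_k)|\le C/r$ for $3\le k<K$, and

$$
h_K=\eta\big(q^{K-1}-q^{K-3}q^2+O(1/r)\big)=O(1/r).\qquad\square
$$

**Lemma 5 (controller for a fixed regularizer).** *Let $K\ge2$, $\beta\ge0$ and $\zeta\ge C$. Some controller has leak $C/\zeta$ on the pairs $(\eta,1-\eta\beta)$ with $0<\eta\le1$ and $\eta\beta\le1$. Its constants do not depend on $\beta$.*

*Proof.* If $\beta>\zeta$, then $\eta<1/\zeta$, and we may take $Z=0$ and $a=1$. Otherwise, fix a smooth compactly supported function $\psi$ with $\psi(s)=1-s$ on $[0,2]$. For $z\in\mathbb R$, set

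$$
Z(z)=-\zeta z,\qquad a(z)=\frac{K\chi(1-z^2)-\psi(\beta z/\zeta)}{K-1}.
$$

This is a controller. The leak bound is immediate when $\eta\le2/\zeta$, so suppose that $\eta>2/\zeta$.

Put $t_k=\eta\sum_{l<k}q^l$. Since $q\ge0$, equation (9) gives $|z_k-\zeta t_k|\le Ct_k$. For large $\zeta$ and $k\ge1$, we get $z_k\ge\zeta\eta/2>1$, so $\chi(1-z_k^2)=0$. The identity $\beta t_k=1-q^k$ also gives $\beta z_k/\zeta\in[0,2]$ and $\psi(\beta z_k/\zeta)=q^k+O(1/\zeta)$. Therefore

$$
h_K=\frac\eta{K-1}\Big(Kq^{K-1}-\sum_{k<K}q^{K-1-k}\big(q^k+O(1/\zeta)\big)\Big)=O(1/\zeta).\qquad\square
$$
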